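# A REGULARIZED CONTINUOUS PROXIMAL METHOD WITH A NON-HESSIAN VARIABLE METRIC

Claude

*Autonomous unpublished manuscript*

UDC 519.853

We study Budak's variable-metric extra-proximal method for skew-symmetric equilibrium problems with a mixed Lipschitz condition. With a suitably slow Tikhonov regularization, the method converges to the normal solution from any starting point for every continuous, bounded, uniformly positive definite metric. The metric need not be a Hessian. If it is Hölder continuous with exponent $\nu\in(0,1]$, the root-mean-square residual on $[t,2t]$ is $O(t^{-2\nu/(1+\nu)})$, independently of the dimension. No preassigned nonincreasing regularization parameter that ensures convergence on this class gives a better worst-case order.

**Keywords:** equilibrium programming, extra-proximal method, variable metric, regularization, rate of convergence.

A variable metric adapts a proximal method to the local geometry of a problem, so one would like to choose it freely. Budak [1], continuing [2, 3], proved convergence of a continuous extra-proximal method with a metric $G(v)$ and of its regularized version. All the theorems of [1] require $G$ to be the Hessian of a strongly convex function, and none gives a rate.

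The Hessian requirement supplies a Lyapunov function: among $C^1$ metrics, only Hessians make all the fields $v\mapsto v-a$ gradients [4]. It also underlies the global convergence results for monotone games in [5]. Other work assumes that the changes of the metric along the process are summable [6, 7], or considers a Lipschitz metric near a solution [8]. For a constant metric, Tikhonov regularization selects the normal solution [9], and regularization of order $1/t$ gives a residual of order $1/t$ [10–12]. We know of no global convergence theorem for general monotone problems that covers all continuous, or even all smooth, metrics.

We keep the problem class of [1, Theorem 1.1] and replace the Hessian condition by continuity. The price is a vanishing Tikhonov term, as in process (40) of [1], whose decrease is tied to the modulus of continuity of $G$. Section 1 proves convergence and residual bounds. For every Lipschitz metric, the root-mean-square residual has the order $1/t$ known for constant metrics. Section 2 shows that the exponents are exact for preassigned nonincreasing parameters, and that neither the Tikhonov term nor continuity can be omitted.

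Following the regularized solutions slowly is the principle of iterative regularization [13]. Our estimate for the speed of an auxiliary trajectory is modeled on the constant-metric case [9, 11, 12]. Smoothing a non-Lipschitz coefficient inside an energy is an idea of Colombini, De Giorgi, and Spagnolo [14] from hyperbolic equations.

## 1. Regularized Predictive Proximal Method with a Continuous Metric

**1.** Let $W\subseteq E^n$. We seek a point $v^*$ such that
$$v^*\in W,\qquad \Phi(v^*,v^*)\le\Phi(v^*,w)\quad\forall w\in W.\tag{1}$$
The normal solution, that is, the solution of least norm, is denoted by $v_*$. Accuracy is measured by the residual
$$r(v)=\Big\|v-\operatorname{Arg}\min_{w\in W}\big\{\tfrac12\|w-v\|^2+\Phi(v,w)\big\}\Big\|,$$
which vanishes exactly at the solutions.

Put $T(v,w)=\Phi(v,w)+\alpha(t)\langle v,w\rangle$ and $\|x\|_G^2=\langle Gx,x\rangle$. The method is
$$\begin{cases}u(t)=\operatorname{Arg}\min\limits_{w\in W}\big\{\frac12\|w-v(t)\|^2_{G(v(t))}+\gamma(t)T(v(t),w)\big\},\\ z(t)=\operatorname{Arg}\min\limits_{w\in W}\big\{\frac12\|w-v(t)\|^2_{G(v(t))}+\gamma(t)T(u(t),w)\big\},\\ \dot v(t)+v(t)=z(t)+e(t),\qquad v(0)=v_0.\end{cases}\tag{2}$$
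Here $v_0\in E^n$ is arbitrary and $e(t)$ is a continuous error. For $\alpha\equiv0$, $e\equiv0$ this is the method of [1, Theorem 1.1]. By a trajectory we mean any $C^1$ solution of (2); uniqueness is not required.

**Theorem 1.1.** *Given positive numbers $L$, $m\le M$, $\gamma_0$, and $\sigma<1$, there exist $\eta\in(0,1)$ and $C>0$, depending only on these numbers, with the following property. Let $v(t)$ be a trajectory of (2), and suppose that:*

1. *$W$ is closed and convex, and problem (1) has a solution.*

2. *$\Phi$ is continuous on $E^n\times E^n$, convex in $w\in W$ for each $v$, and*
$$\Phi(v,v)-\Phi(v,w)-\Phi(w,v)+\Phi(w,w)\ge0\quad\forall v,w\in W,\tag{3}$$
$$|\Phi(v,w)-\Phi(v,w')-\Phi(v',w)+\Phi(v',w')|\le L\|v-v'\|\|w-w'\|\quad\forall v,v'\in E^n,\ w,w'\in W.\tag{4}$$

3. *$G(v)$ is symmetric, continuous in $v$, and*
$$mI\le G(v)\le MI\quad\forall v\in E^n.\tag{5}$$
*We write $\omega$ for its modulus of continuity, in the operator norm, on the ball $\|v\|\le\rho:=2\|v_*\|+1$.*

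4. *$\gamma(t)$ is continuous and*
$$\gamma_0\le\gamma(t)\le\frac{\sigma m}{L+\alpha(t)}.\tag{6}$$

5. *$\alpha(t)$ and an auxiliary function $\varepsilon(t)$ are positive and locally Lipschitz. On an interval $[0,t_0]$ they equal the constants $\alpha_0=\frac{4ML}{(1-\sigma)m}$ and $\varepsilon_0\le1$. For almost all $t\ge t_0$,*
$$0\le-\dot\alpha\le\eta\alpha^2,\qquad0\le-\dot\varepsilon\le\eta\alpha\varepsilon,\tag{7}$$
$$\omega(\varepsilon)\le\eta\sqrt\alpha,\qquad|\dot\alpha|\min\{\|v(t)\|,\rho\}\le\eta\alpha^{3/2}\varepsilon.\tag{8}$$

6. *The switching time and the error satisfy*
$$\|\dot v(t_0)\|\le\eta\varepsilon_0,\qquad\|e(t)\|\le\eta^2\alpha(t)\varepsilon(t)\quad\forall t\ge0.\tag{9}$$

*Then for $t_0\le t\le t'$,*
$$\|v(t)\|\le\rho,\qquad\|\dot v(t)\|\le C\varepsilon(t),\qquad r(v(t))\le C\varepsilon(t)+\rho\alpha(t),\tag{10}$$
$$\int_t^{t'}r^2(v(s))\,ds\le C\varepsilon^2(t)+C\int_t^{t'}(\alpha\varepsilon^2+\rho^2\alpha^2)\,ds.\tag{11}$$
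*If $\alpha(t)\to0$ and $\varepsilon(t)\to0$, then*
$$\lim_{t\to\infty}\|v(t)-v_*\|=0,\qquad\lim_{t\to\infty}\|\dot v(t)\|=0.\tag{12}$$
*The first inequality in (9) follows from the other assumptions whenever $t_0\ge C\ln\big(2+(\|v_0\|+\|v_*\|)/\varepsilon_0\big)$.*

Suitable parameters exist for every metric satisfying condition 3. Since $\omega(+0)=0$, there is a $C^1$ function $\phi:(0,\alpha_0]\to(0,1]$ with $\phi'>0$, $\phi(+0)=0$, and $\omega(\phi(\alpha))\le\eta\sqrt\alpha$. Take $\varepsilon=\phi(\alpha)$, $\gamma=\sigma m/(L+\alpha)$, $\gamma_0=\gamma(0)$, and for $t\ge t_0$ let
$$\dot\alpha=-\eta\min\Big\{\alpha^2,\ \frac{\alpha\phi(\alpha)}{\phi'(\alpha)},\ \frac{\alpha^{3/2}\phi(\alpha)}{\rho'}\Big\}.\tag{13}$$
Here $\rho'$ is either a known upper bound for $\rho$ or the current value $1+\|v(t)\|$. By (10), $\rho'$ is bounded in both cases, so $\alpha,\varepsilon\to0$.

If a modulus of continuity of $G$ on all of $E^n$ is known, the second choice needs no information about the solution: $t_0$ can be the first time at which $\|\dot v\|\le\eta\varepsilon_0$. Trajectories exist for all $t\ge0$ by Peano's theorem and the linear growth bound (21) below.

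**Proof.** The letters $c,C$ denote positive constants that depend only on $L,m,M,\sigma,\gamma_0$ and may change from line to line. They do not depend on $\eta$, which is decreased finitely many times and then absorbed into the constant of the statement. We omit the argument $t$ and put
$$G=G(v),\qquad p=v-z,\qquad q=v-u,$$
so that $\dot v=e-p$.

*Basic inequalities.* We begin with the usual extra-proximal estimates [1, 2]. The optimality conditions in (2) are
$$\gamma\big(T(u,w)-T(u,z)\big)\ge\langle Gp,w-z\rangle\quad\forall w\in W,\tag{14}$$
$$\gamma\big(T(v,w)-T(v,u)\big)\ge\langle Gq,w-u\rangle\quad\forall w\in W.\tag{15}$$
Add (15) with $w=z$ to (14). Since $T$ satisfies (4) with constant $L+\alpha$, condition (6) gives
$$\gamma\big(T(u,w)-T(u,u)\big)+\sigma m\|q\|\|q-p\|\ge\langle Gp,w-z\rangle+\langle Gq,q-p\rangle.\tag{16}$$
For $w=u$ the right-hand side is $\|p-q\|_G^2$. Hence $\|p-q\|\le\sigma\|q\|$, and
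$$(1-\sigma)\|q\|\le\|p\|,\qquad\langle p,q\rangle\ge0.\tag{17}$$

For $y\in W$ define
$$A(y)=\{g:\ \Phi(y,w)-\Phi(y,y)\ge\langle g,w-y\rangle\ \ \forall w\in W\}.$$
This operator is monotone by (3), and its zeros are the solutions of (1). If $b-\alpha y\in A(y)$, then (3) also gives
$$T(u,y)-T(u,u)\le\langle b,y-u\rangle-\alpha\|u-y\|^2.$$
Substitute this in (16) with $w=y$, and use
$$\|p\|_G^2+\langle Gq,q-p\rangle=\tfrac12\big(\|p\|_G^2+\|q\|_G^2+\|q-p\|_G^2\big)\ge\tfrac m2\|p\|^2+m\|q\|\|q-p\|.$$
The result is
$$\langle Gp,v-y\rangle-\gamma\langle b,u-y\rangle\ge\gamma\alpha\|u-y\|^2+\tfrac m2\|p\|^2.\tag{18}$$
With $x=y+b$, the left-hand side equals
$$\langle Gp-\gamma b,v-x\rangle+\langle Gp+\gamma q,b\rangle-\gamma\|b\|^2.$$
Also $\|v-x\|^2\le3(\|u-y\|^2+\|q\|^2+\|b\|^2)$ and $\alpha\le\alpha_0$. Thus (17), (18), and Young's inequality yield
$$\langle Gp-\gamma b,v-x\rangle\ge c\big(\alpha\|v-x\|^2+\|p\|^2\big)-C\|b\|^2.\tag{19}$$

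We use the following known fact on resolvents of monotone bifunctions [15].

**Lemma 1.1.** *Under conditions 1 and 2, for every $x\in E^n$ and $\lambda>0$ there is exactly one point $y=Y(x,\lambda)\in W$ with $x-\lambda y\in A(y)$.*

For $y_i=Y(x_i,\lambda_i)$, monotonicity gives
$$\lambda_1\|y_1-y_2\|\le\|x_1-x_2\|+|\lambda_1-\lambda_2|\|y_2\|,$$
so $Y$ is locally Lipschitz. If $y(t),b(t)$ are locally Lipschitz and $b-\alpha y\in A(y)$, monotonicity applied to difference quotients gives, almost everywhere,
$$\langle\dot b,\dot y\rangle\ge\alpha\|\dot y\|^2+\dot\alpha\langle y,\dot y\rangle.\tag{20}$$

Let $v_\alpha=Y(0,\alpha)$ be the Tikhonov point. Monotonicity gives $\|v_\alpha\|^2\le\langle v_\alpha,v_*\rangle$, so $\|v_\alpha\|\le\|v_*\|$. Any limit point of $v_\alpha$ as $\alpha\to0$ solves (1) and satisfies the same inequality, so it equals $v_*$. Hence $v_\alpha\to v_*$. Taking $y=v_\alpha$, $b=0$ in (18), we also obtain
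$$\|p\|\le C\|v-v_\alpha\|\le C(\|v\|+\|v_*\|).\tag{21}$$

*The interval $[0,t_0]$.* Here we use a Lyapunov function that does not involve the metric. Let $a=v_{\alpha_0}$ and $X=M\|p\|/((1-\sigma)\gamma\alpha_0)$. Since $\gamma\alpha_0\le M$, we have $\|q\|\le X$. By (18), $\|u-a\|^2\le X(\|u-a\|+X)$, so $\|u-a\|\le2X$. The choice of $\alpha_0$ now gives
$$L\|u-a\|\le\frac m{2\gamma}\|p\|,\qquad\|v-a\|\le C\|p\|.\tag{22}$$

The function $\ell(w)=T(a,w)-T(a,a)$ is convex and nonnegative on $W$. Fix $s\in[0,t_0]$ and define $\tilde v,\psi$ on $[s,t_0]$ by
$$\dot{\tilde v}+\tilde v=z,\quad\tilde v(s)=a;\qquad\dot\psi+\psi=\ell(z),\quad\psi(s)=0.$$
The point $\tilde v(t)$ is an average of $a$ and earlier values of $z$. Therefore $\tilde v\in W$, and $\psi\ge\ell(\tilde v)\ge0$ by Jensen's inequality. The difference $d=v-\tilde v$ satisfies $\dot d+d=e$, so
$$\|d(t)\|\le\exp(s-t)\|v(s)-a\|+\bar e,\qquad\bar e:=\eta^2\alpha_0\varepsilon_0.$$
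Since $z-\tilde v=d-p$, conditions (4) and (14) give
$$\dot\psi\le\ell(z)-\ell(\tilde v)\le\gamma^{-1}\langle Gp,d-p\rangle+L\|u-a\|\|d-p\|-\alpha_0\langle u-a,d-p\rangle.$$
Write $\Delta=\|v-a\|$. Using (22) and then (17), we find
$$\begin{aligned}\frac d{dt}\Big(\psi+\frac{\alpha_0}2\Delta^2\Big)&\le-\frac m{2\gamma}\|p\|^2-\alpha_0\langle q,p\rangle+C\|p\|(\|d\|+\bar e)\\&\le-c\Delta^2+C(\|d\|^2+\bar e^2).\end{aligned}$$
Consequently,
$$\Delta^2(t)+\int_s^t\Delta^2\le C\big(\Delta^2(s)+(t-s)\bar e^2\big),\qquad0\le s\le t\le t_0.$$
Average the bound for $\Delta^2(t)$ over initial times in $[t-h,t]$, and then use the bound for the integral. For $1\le h\le t$ this gives
$$\Delta^2(t)\le Ch^{-1}\Delta^2(t-h)+Ch\bar e^2.$$
Fixing a sufficiently large $h$ and iterating, we obtain
$$\Delta(t)\le C\exp(-ct)\Delta(0)+C\bar e.$$
Together with (21), this proves the last assertion of the theorem for small $\eta$. However $t_0$ is chosen, (9) and (22) imply
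$$\|v(t_0)-a\|\le C\eta\varepsilon_0.\tag{23}$$

*A smoothed metric and an auxiliary trajectory.* From now on $t\ge t_0$. Put $\theta(t)=\int_{t_0}^t\sqrt\alpha\,ds$. Define $\widetilde G(\theta(t))=G(v(t))$, extend it by $G(v(t_0))$ to negative arguments, and set
$$H(t)=\int_{\theta(t)-1}^{\theta(t)}\widetilde G(\vartheta)\,d\vartheta.$$
Then $mI\le H\le MI$ and $\dot H=\sqrt\alpha\,\big(\widetilde G(\theta)-\widetilde G(\theta-1)\big)$. Define $x(t)$ by
$$H\dot x=-\gamma b,\qquad b=x-y,\qquad y=Y(x,1+\alpha),\qquad x(t_0)=a.$$
The right-hand side is globally Lipschitz in $x$, so the solution exists for all $t\ge t_0$. Moreover, $b-\alpha y\in A(y)$ and $b(t_0)=0$.

Consider an interval $[t_0,t_1]$ on which
$$\|v\|\le\rho,\qquad\|v-x\|^2+\alpha^{-1}\|b\|^2\le\eta\varepsilon^2.\tag{24}$$
By (23), both inequalities are strict at $t_0$. We shall show that they are strict throughout any such interval. By continuity, they then hold for all $t\ge t_0$.

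Let $t_0\le s\le t\le t_1$ and $\theta(t)-\theta(s)\le1$. By (7),
$$\varepsilon(s)\le\exp(\eta\sqrt{\alpha_0})\,\varepsilon(t)\le2\varepsilon(t).$$
By (24), $\|v-x\|\le\sqrt\eta\,\varepsilon$ and $\|\dot x\|\le C\sqrt\eta\,\varepsilon\dot\theta$. Therefore $\|v(t)-v(s)\|\le C\sqrt\eta\,\varepsilon(t)\le\varepsilon(t)$. Condition (8) now gives
$$\|H-G\|\le\eta\sqrt\alpha,\qquad\|\dot H\|\le\eta\alpha.\tag{25}$$

*The energy estimate.* We have
$$\frac d{dt}\|v-x\|_H^2=-2\langle Gp-\gamma b,v-x\rangle+2\langle(G-H)p+He,v-x\rangle+\langle\dot H(v-x),v-x\rangle.$$
By (25), the terms containing $G-H$ and $\dot H$ total at most $2\eta(\alpha\|v-x\|^2+\|p\|^2)$. Thus (19) and Young's inequality yield
$$\frac d{dt}\|v-x\|_H^2\le-c\big(\alpha\|v-x\|^2+\|p\|^2\big)+C\|b\|^2+C\alpha^{-1}\|e\|^2.\tag{26}$$

By (24), $\|y\|\le\|v\|+C\varepsilon$, so (7) and (8) give $|\dot\alpha|\|y\|\le C\eta\alpha^{3/2}\varepsilon$. Since $\dot x=\dot b+\dot y$, inequality (20) implies
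$$\langle\dot b,\dot x\rangle\ge\|\dot b\|^2+\frac\alpha2\|\dot y\|^2-\frac{\dot\alpha^2\|y\|^2}{2\alpha}\ge c\alpha\|\dot x\|^2-C\eta^2\alpha^2\varepsilon^2.$$
Using $H^{-1}b=-\dot x/\gamma$, (7), and (25), we obtain
$$\frac d{dt}\frac{\langle H^{-1}b,b\rangle}\alpha\le-\frac2{\gamma\alpha}\langle\dot b,\dot x\rangle+C\eta\|b\|^2\le-c\|b\|^2+C\eta^2\alpha\varepsilon^2.$$

Set
$$V=\|v-x\|_H^2+K\alpha^{-1}\langle H^{-1}b,b\rangle.$$
Choose the constant $K$, independently of $\eta$, so large that the last inequality absorbs the term $C\|b\|^2$ in (26) with a margin. Then, by (9),
$$\dot V\le-c\big(\alpha V+\|p\|^2\big)+C\eta^2\alpha\varepsilon^2.\tag{27}$$
The ratio $Z=V/\varepsilon^2$ satisfies $\dot Z\le-(c-2\eta)\alpha Z+C\eta^2\alpha$, and $Z(t_0)\le C\eta^2$ by (23). Hence $V\le C\eta^2\varepsilon^2$. For small $\eta$, the second inequality in (24) is therefore strict.

*Distance to the Tikhonov point.* Apply (20) to $y=v_{\alpha(t)}$, $b=0$:
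$$\alpha\|\dot v_\alpha\|^2\le\tfrac12|\dot\alpha|\frac d{dt}\|v_\alpha\|^2.$$
It follows that $\|v_\alpha\|^2$ is nondecreasing in $t$ and, by (7), that $\alpha^{-1}\|\dot v_\alpha\|^2\le\eta\frac d{dt}\|v_\alpha\|^2$.

Repeat the derivation of (26) with $v_\alpha$, $0$, $e-\dot v_\alpha$ in place of $x$, $b$, $e$. For $U=\|v-v_\alpha\|_H^2$ we get
$$\dot U\le-c\alpha U+C\eta\frac d{dt}\|v_\alpha\|^2+C\eta^4\alpha\varepsilon^2.\tag{28}$$
With (23), this gives $U\le C\eta(1+\|v_*\|^2)$. Thus
$$\|v\|\le\|v_*\|+C\sqrt\eta\,(1+\|v_*\|)<\rho.$$
Both inequalities in (24) are strict, so (24)–(28) are valid on $[t_0,\infty)$.

*Conclusion.* From (19) and (24),
$$\|p\|\le C(\|v-x\|+\|b\|)\le C\varepsilon.$$
Let $\bar u$ be the minimizer in the definition of $r(v)$, and put $\bar q=v-\bar u$, $g=\gamma^{-1}Gq-\alpha v$. Add the optimality condition for $\bar u$, tested at $u$, to (15) divided by $\gamma$ and tested at $\bar u$. We obtain $\langle\bar q-g,\bar q-q\rangle\le0$, whence
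$$r(v)=\|\bar q\|\le\|g\|+\|q\|\le C\|p\|+\rho\alpha.$$
This proves (10), and integration of (27) proves (11).

Finally, (7) implies $\int^\infty\alpha\,dt=\infty$. The second term on the right of (28) is nonnegative and integrable, and the third is $o(\alpha)$ if $\varepsilon\to0$. Gronwall's inequality then gives $U\to0$. Since $v_\alpha\to v_*$ as $\alpha\to0$, this and (10) prove (12). Q.E.D.

**2.** For Hölder metrics the parameters can be powers of time. Put
$$\beta=\frac{2\nu}{1+\nu}.$$

**Theorem 1.2.** *Suppose that conditions 1–4 of Theorem 1.1 hold, $e\equiv0$, $\|v_0\|,\|v_*\|\le R$, and*
$$\|G(v)-G(v')\|\le\Lambda\|v-v'\|^\nu,\qquad0<\nu\le1.$$
*There are positive numbers $t_0,\tau,C_*$, depending only on $L,m,M,\sigma,\gamma_0,\nu,\Lambda,R$, such that for*
$$\alpha(t)=\alpha_0\big(1+\max\{0,t-t_0\}/\tau\big)^{-\beta}$$
*every trajectory of (2) satisfies (12) and, for $t\ge t_0$,*
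$$\Big(\frac1t\int_t^{2t}r^2(v(s))\,ds\Big)^{1/2}\le C_*t^{-\beta},\qquad r(v(t))\le C_*t^{-\min\{1,2\nu\}/(1+\nu)}.\tag{29}$$

**Proof.** We may assume $\Lambda\ge\sqrt{\alpha_0}$. Put $\varepsilon=(\eta\sqrt\alpha/\Lambda)^{1/\nu}$, so that $\varepsilon_0\le1$ and $\omega(\varepsilon)\le\eta\sqrt\alpha$. Since $1/\beta=\frac12+\frac1{2\nu}\ge1$, for $t>t_0$ we have
$$-\dot\alpha=\frac{\beta\alpha^{3/2}\varepsilon}{\tau\sqrt{\alpha_0}\,\varepsilon_0}\le\frac{\beta\alpha^2}{\tau\alpha_0},\qquad-\dot\varepsilon\le\frac{\alpha\varepsilon}{\tau\alpha_0}.$$
Thus (7) and (8) hold for
$$\tau=\eta^{-1}\max\Big\{\frac1{\alpha_0},\ \frac{2R+1}{\sqrt{\alpha_0}\,\varepsilon_0}\Big\}.$$
Take $t_0=1+C\ln(2+2R/\varepsilon_0)$ to ensure (9). Now $\alpha=O(t^{-\beta})$, $\varepsilon=O(t^{-1/(1+\nu)})$, and $\alpha\varepsilon^2=O(t^{-2})$. Substitution in (10) and (11) gives (29). Q.E.D.

The order $t^{-\beta}$ is thus attained at the best point of $[t,2t]$ for every $\nu$, and at every time if $\nu\le1/2$. For $\nu>1/2$, only the weaker pointwise bound in (29) is asserted.

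**3.** The term $e(t)$ accommodates inexact data of the kind considered in [1]. Suppose that both minimizations use an approximation $\Phi(v,w,t)$, convex and lower semicontinuous in $w$, with
$$|\Phi(v,w,t)-\Phi(v,w)|\le\delta(t)(1+\|v\|+\|w\|),\qquad\delta(t)\le1,$$
and that the resulting process has a $C^1$ trajectory.

For a fixed first argument $v'$ of $\Phi$, strong convexity shows that the exact and inexact minimizers $w_1,w_2$ satisfy
$$m\|w_1-w_2\|^2\le\gamma\delta\,(2+2\|v'\|+\|w_1\|+\|w_2\|).$$
By (4) and (6), the exact minimizer is $\sigma$-Lipschitz in $v'$. Together with (21), these facts show that the trajectory solves (2) with
$$\|e\|\le C\sqrt\delta\,(1+\|v\|+\|v_*\|).$$
Let $\|v_0\|,\|v_*\|\le R$. The proof of Theorem 1.1 gives $\|v\|\le C(1+R)$ as long as the error condition in (9) holds. By continuation, that condition may therefore be replaced by $(1+R)^2\delta\le c\alpha^2\varepsilon^2$ with a sufficiently small $c$. This accuracy requirement is stricter than the one in [1] for Hessian metrics. We do not treat an inexactly specified set $W$.

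## 2. Lower Bounds for the Regularization Parameter and the Residual

**1.** Let $\mathcal K_\nu$ be the class of problems and metrics with the following properties:

- $W$ is $E^3$ or a half-space, and $\|v_*\|\le1$.
- $\Phi(v,w)=\langle F(v),w\rangle$, where $F$ is affine, strongly monotone, and 1-Lipschitz.
- $G\in C^\infty$, $\frac12I\le G\le2I$, and $\|G(v)-G(v')\|\le\|v-v'\|^\nu$.

We take $v_0=0$ and $e\equiv0$. The parameters are chosen in advance for the whole class: $\alpha\ge0$ is nonincreasing and locally Lipschitz, and $\gamma$ is continuous with
$$0<\gamma_0\le\gamma(t)\le\frac1{2(1+\alpha(t))}.\tag{30}$$
Theorem 1.2 provides such parameters, with $\alpha$ of order $t^{-\beta}$, for which the method converges on all of $\mathcal K_\nu$.

**Theorem 2.1.** *Let $0<\nu<1$, let $\alpha,\gamma$ be as above, and suppose that $\liminf_{t\to\infty}t^\beta\alpha(t)=0$. Then for some member of $\mathcal K_\nu$ the trajectory of (2) satisfies*
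$$\liminf_{t\to\infty}\|v(t)-v_*\|>0.$$

The case $\alpha\equiv0$ shows that the Hessian condition cannot simply be deleted from [1, Theorem 1.1].

**Proof.** An oblique metric will displace a drifting trajectory from an axis of rotation. A constraint will then stop the drift, and a small change of the metric will prevent a return to the axis.

Write $v=(x,y)\in\mathbb R\times\mathbb C$. Let $t_*\to\infty$ along a sequence on which $t_*^\beta\alpha(t_*)\to0$, and put
$$\mu=\max\{\alpha(t_*),1/t_*\},\qquad\kappa=\sqrt\mu,\qquad F(x,y)=\big(\mu(x-1),\,(K\mu+i\kappa)y\big).$$
The constant $K\ge1$ is chosen below. Since $\beta<1$, we have $\mu t_*^\beta\to0$. All statements refer to sufficiently large $t_*$, and constants do not depend on $t_*$. The regularized operator is
$$\mathcal F=F(v)+\alpha v=(f,h),\qquad f=(\mu+\alpha)x-\mu,\quad h=\lambda y,\quad\lambda=K\mu+\alpha+i\kappa.$$

Define the metric by
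$$\|(\xi,\zeta)\|^2_{G(v)}=\xi^2+\big\langle D(v)^{-1}(\zeta-k(x)\xi),\,\zeta-k(x)\xi\big\rangle.$$
Here $D(v)$ is a symmetric positive definite operator on $\mathbb C=\mathbb R^2$. The smooth function $k:\mathbb R\to[0,k_0]$ vanishes for $x\le0.2$ and equals $k_0$ for $x\ge0.3$. Fix $k$ with $0<k_0\le0.1$ so small that, for $D=I$, the spectrum of $G$ lies in $[2/3,3/2]$ and its Hölder constant is at most $1/2$.

On $W=\{x\le x_1\}$, a proximal step with linear term $(f,h)$ has displacement
$$\xi=\min\{x_1-x,\ -\gamma(f+k\operatorname{Re}h)\},\qquad\zeta=k\xi-\gamma Dh.\tag{31}$$

*Motion without the constraint.* First take $W=E^3$ and $D=I$. While $x\le0.2$, we have $y=0$ and
$$\dot x=-\gamma\big(1-\gamma(\mu+\alpha)\big)f,\qquad\dot f=(\mu+\alpha)\dot x+\dot\alpha x,\qquad f(0)=-\mu.\tag{32}$$
Hence $f$ stays negative and $\gamma|f|/2\le\dot x\le\gamma|f|$. When $x$ reaches $0.2$, the inequality $f<0$ gives $\alpha<4\mu$. From then on $|\lambda|=\kappa(1+o(1))$.

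Put
$$g=G^{-1}\mathcal F=(g_1,g_2),\qquad g_1=f+k\operatorname{Re}h,\quad g_2=kg_1+h,$$
$$N=\langle g,\mathcal F\rangle=g_1^2+|h|^2.$$
We claim that $f<0$ and $N<2f^2$ while $0.2\le x\le0.4$. This is true initially, since $h=0$. As long as it holds,
$$|f|\le\mu,\qquad|h|\le\sqrt2|f|,\qquad|y|\le\sqrt2\kappa,\qquad|g_1-f|\le0.15|f|.$$
With $S=\operatorname{diag}(\mu+\alpha,\lambda)$, we have
$$\dot v=-\gamma g+\gamma^2G^{-1}Sg=-\gamma g+O(\kappa|f|),\qquad\dot{\mathcal F}=S\dot v+\dot\alpha v.$$
Therefore
$$\tfrac12\gamma|f|\le\dot x\le2\gamma|f|,\qquad|\dot y|\le4\dot x,\qquad\frac d{dt}|f|\ge-C\mu|f|+|\dot\alpha|x.\tag{33}$$
In particular, $f$ cannot reach zero.

Furthermore, $\|\frac d{dt}G^{-1}\|\le C\mu$, $\langle g,Sg\rangle\ge K\mu|g_2|^2$, and $|\langle g,v\rangle|\le2|f|x$. Thus
$$\tfrac12\dot N\le-\gamma K\mu|g_2|^2+C\mu f^2+2|\dot\alpha||f|x.$$
By the last inequality in (33),
$$\frac12\frac d{dt}(N-2f^2)\le-\gamma K\mu|g_2|^2+C\mu f^2,$$
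where $C$ is independent of $K$. If $1.9f^2\le N\le2f^2$, then $|h|\ge0.75|f|$ and $|g_2|\ge|f|/2$. Fix $K$ so large that the derivative is negative in this range. The claim follows.

For $t\ge t_*$ and $x\le0.4$ we have $f\le-0.2\mu$, so $\dot x\ge c/t_*$. Hence $x$ reaches $0.4$ by time $Ct_*$. Let $J$ be the time interval on which $0.3\le x\le0.4$. By (33),
$$\int_J(|f|+1/t_*)\,dt\le C.$$
On $J$ we have $\dot y-k_0\dot x=-\gamma h+O(\kappa|f|)$ and $y=O(\kappa)$. Integration gives
$$\int_J\gamma|h|\,dt\ge0.1k_0-O(\kappa).$$
Consequently, $|h|\ge c(|f|+1/t_*)$ at some $t_1\in J$. Put $\varphi=|f(t_1)|$ and $a=|y(t_1)|$. Then
$$c(\varphi+1/t_*)\le\kappa a\le\sqrt2\varphi.$$
It follows that
$$\varphi=o(a),\qquad\kappa a^{-\nu}\le C\kappa^{1+\nu}t_*^\nu=C(\mu t_*^\beta)^{(1+\nu)/2}\to0.\tag{34}$$

*Choice of the constraint and the metric.* Set $x_1=x(t_1)+\varphi$ and $W=\{x\le x_1\}$. The unique solution is $v_*=(x_1,0)$.

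For $y\ne0$, let $E(y)$ be the reflection that interchanges $y$ and $iy$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $\{|x|\le0.1,\ 0.1\le|y|\le0.5\}$ and equal to 1 on $\{|x|\le0.05,\ 0.2\le|y|\le0.4\}$. Put
$$D(v)=I-K_1\kappa\,\chi\big((v-v_*)/a\big)E(y),$$
where the constant $K_1$ is chosen below. The resulting change of $G$ has size $O(\kappa)$ and Lipschitz constant $O(\kappa/a)$. Its Hölder constant is therefore $O(\kappa a^{-\nu})=o(1)$, and we have a member of $\mathcal K_\nu$.

These changes do not affect the trajectory on $[0,t_1]$. Indeed, both unconstrained minimizers have first coordinate at most $x+|f|$. This quantity is below $0.3$ while $x\le0.2$, and afterwards it increases to $x_1$ by (33). So both minimizers lie in $W$. Also, if $t\le t_1$ and $x(t)\ge x_1-0.1a$, then (33) gives $|y(t)|\ge0.6a$. Hence $D=I$ along this part of the trajectory.

*Motion for $t\ge t_1$.* Let $s=x_1-x$. By (31), $\dot s\ge-s$, so $s$ stays positive. Since $\alpha$ does not increase, at every point of $W$ we have
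$$f\le-\varphi+5\mu\varphi\le-0.9\varphi.$$
As long as $s\le2\varphi$ and $|y|\le2a$, we have $|h|\le3\varphi$ at $v$. Then (31) shows that the predictor has $0\le\xi\le s$ and $\zeta=O(\varphi)$, so $|h|\le4\varphi$ at $u$. Applying (31) again, we obtain
$$cs\le\dot x\le s,\qquad\dot y=-\gamma D\lambda(y-\gamma D\lambda y)+O(\dot x).\tag{35}$$
Thus $s\le\varphi$, and the total increase of $x$ after $t_1$ is at most $\varphi$.

For $|y|\ge a/2$ we have $D=I$ and $\operatorname{Re}(\lambda-\gamma\lambda^2)>0$, so $\frac d{dt}|y|\le C\dot x$. Hence $|y|\le a+C\varphi<2a$, and (35) holds for all $t\ge t_1$.

For $0.2a\le|y|\le0.4a$ we have $\chi=1$, because $s=o(a)$. Therefore $\langle D(iy),y\rangle=-K_1\kappa|y|^2$. Since $\operatorname{Re}\lambda=O(\mu)$, $|\lambda|^2=O(\mu)$, and $\|D\|\le2$, equation (35) gives
$$\frac d{dt}|y|\ge\gamma\mu(K_1-C)|y|-C\dot x,$$
with $C$ independent of $K_1$. Choose $K_1>C$. Then $|y|$ can decrease by at most $C\varphi=o(a)$ inside this annulus, so it cannot cross it. Thus $|y(t)|\ge0.2a$ for all $t\ge t_1$. Q.E.D.

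**2.** The restriction on $\alpha$ yields a lower bound matching the first estimate in (29).

**Theorem 2.2.** *Let $0<\nu\le1$, and let $\alpha,\gamma$ be preassigned parameters as in item 1 for which $v(t)\to v_*$ on all of $\mathcal K_\nu$. Then there is $c>0$ such that, for every sufficiently large $t$, some member of $\mathcal K_\nu$ satisfies*
$$\min_{0\le s\le t}r(v(s))\ge ct^{-\beta}.$$

**Proof.** Take $W=E^3$, $G=I$, and $F(x,y)=\mu(x-1,y)$ with $0<\mu\le1$. The trajectory obeys (32), and $r(v)=\mu|1-x|$.

If $\nu<1$, put $\mu=\min\{1,\alpha(t)\}$. By Theorem 2.1, $\mu\ge ct^{-\beta}$. The inequality $f<0$ gives $x(s)\le1/2$ for $s\le t$.

If $\nu=1$, put $\mu=1/t$. Then $\dot x\le\mu/2$, and again $x(s)\le1/2$ for $s\le t$.

In both cases $r(v(s))\ge\mu/2$ on $[0,t]$. Q.E.D.

**3.** A discontinuity of the metric at a single point can defeat every vanishing regularization. Take $W=\mathbb C$, $F(y)=i\kappa y$, $G(0)=I$, and $G^{-1}(y)=D=I-\frac12E(y)$ for $y\ne0$. With $\lambda=\alpha+i\kappa$ and $\gamma$ as in (30), the method becomes
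$$\dot y=-\gamma D\lambda(y-\gamma D\lambda y).$$
A trajectory with $y(0)\ne0$ never reaches zero, and
$$\frac d{dt}|y|\ge\gamma\big(\kappa/2-\alpha-2(\alpha^2+\kappa^2)\big)|y|.$$
For $\kappa=1/8$ and any $\alpha(t)\to0$, every such trajectory is unbounded. Thus continuity cannot be omitted from condition 3 of Theorem 1.1.
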